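\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathsf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sp}{\operatorname{Span}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{List-Recovery of Random Linear Codes via Additive Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Doron, Mosheiff, Resch, and Ribeiro proved that a random linear code over a fixed field $\F_q$, of rate $\eps$ below capacity, is list-recoverable with output list size $O(1/\eps)$ in two settings. We give a short, self-contained proof for both. Writing $\ell$ for the input list size, the settings are:
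\begin{itemize}
\item a fraction $\alpha\in[0,1)$ of erasures, when $q$ is prime and $2\le \ell<q$;
\item a fraction $\rho\in(0,1-\ell/q)$ of errors, when $q$ is any prime power and $1\le\ell<q$.
\end{itemize}
The only property of the decoding regions that we use, beyond their size and number, is that they have small additive energy. A greedy choice of basis and a union bound then give the list size. No increasing chains, rearrangement theorems, or concentration inequalities are needed.

The bounds hold with probability at least $1-q^{-n}$ at every block length $n$. Up to a universal factor in the exponent, the constants are no larger than those given by the original proof. The restriction $\ell\ge2$ for erasures is necessary.
\end{abstract}

\section{Introduction}

In list-recovery, a decoder is handed a set $T_i$ of at most $\ell$ candidate symbols for each position $i$ of a codeword. It must report every codeword consistent with these sets, and we would like there to be at most $L$ of them. In the \emph{erasures} model, an $\alpha$-fraction of the sets may be missing. In the \emph{errors} model, the codeword may fall outside a $\rho$-fraction of them. List-decoding is the case $\ell=1$.

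Over an alphabet of size $q$, the capacities of the two models are
\[
R^*_{\mathrm{erasures}}=(1-\alpha)(1-\log_q\ell)
\qquad\text{and}\qquad
R^*_{\mathrm{errors}}=1-h_{q,\ell}(\rho),
\]
where, for $0<\rho<1-\ell/q$,
\[
h_{q,\ell}(\rho)=\rho\log_q\frac{q-\ell}{\rho}+(1-\rho)\log_q\frac{\ell}{1-\rho}.
\]
At rate $\eps$ below capacity, a union bound shows that a fully random code has $L=O(\ell/\eps)$. For a random \emph{linear} code, the same union bound controls only the dimension of the list. This is the argument of Zyablov and Pinsker~\cite{ZP81}, and it gives $L=q^{O(\ell/\eps)}$. To do better, one must show that a list fills very little of its span.

\paragraph{Prior work.}
Guruswami, H{\aa}stad, and Kopparty~\cite{GHK11} did this for list-decoding from errors, obtaining $L=O_{\rho,q}(1/\eps)$ from a Ramsey-type lemma on increasing chains. Doron, Mosheiff, Resch, and Ribeiro~\cite{DMRR25} extended that method to list-recovery, from errors over all fields and from erasures over prime fields. Theirs is the result we reprove.

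Some hypothesis is needed for erasures. Random linear codes require lists of size exponential in $1/\eps$ when $\F_q$ has a proper subfield of size $\ell$~\cite{GLM22}, and also when $\ell=1$ and $\alpha>0$~\cite{GN14}. For large alphabets see~\cite{LS25,BCDZ25}, and for rates above capacity see~\cite{DLM26}.

List-decoding from errors has since seen much progress. Guruswami, Li, and Singhal~\cite{GLS26} adapted the method of~\cite{GHK11} to average radius. Kumar and Mon~\cite{KM26} obtained $L=O(q/\eps)$ by a polynomial method. Silas~\cite{Sil26} and Yuan and Zhu~\cite{YZ26} determined the optimal coefficient of $1/\eps$. These bounds concern $\ell=1$, and for general $\ell$ we know of no earlier proof other than that of~\cite{DMRR25}.

The argument closest to ours is that of Yuan and Zhu~\cite[Section~3]{YZ26}. They expose a basis of the list one vector at a time, and gain an exponential factor whenever the new vector is confined to the intersection of two distant Hamming balls. Our union bound gains in the same way. For lists that are much larger than their dimension, however, they invoke the theorem of~\cite{GHK11}. Those are exactly the lists that we have to rule out.

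\subsection{Our Contribution}

We prove both parts of the theorem of~\cite{DMRR25} from first principles. The proofs rely on no outside results.

\begin{theorem}[erasures over prime fields; see Theorem~\ref{thm:erasures}]\label{thm:erasures-intro}
Let $q$ be prime, $2\le\ell<q$, and $\alpha\in[0,1)$. For every $n$ and every $\eps\in(0,1)$, a random linear code in $\F_q^n$ of rate $R^*_{\mathrm{erasures}}-\eps$ is, with probability at least $1-q^{-n}$, $(\alpha,\ell,C/\eps)$-list-recoverable from erasures, where
\[
\log_q C=O\left(\left(\ell+\frac{1}{(1-\alpha)(1-\ell/q)}\right)\log q\right).
\]
\end{theorem}

Since $1/(1-\ell/q)\le \ell+1$, this gives $C=q^{O(\ell\log q)}$ whenever $\alpha$ is bounded away from $1$.

\begin{theorem}[errors over arbitrary fields; see Theorem~\ref{thm:errors}]\label{thm:errors-intro}
Let $q$ be a prime power, $1\le\ell<q$, and $\rho\in(0,1-\ell/q)$. For every $n$ and every $\eps\in(0,1)$, a random linear code in $\F_q^n$ of rate $R^*_{\mathrm{errors}}-\eps$ is, with probability at least $1-q^{-n}$, $(\rho,\ell,C/\eps)$-list-recoverable from errors, where
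\[
\log_q C=O\left(\frac{\ell\log q}{\rho\,(1-\ell/q-\rho)^2}\right).
\]
\end{theorem}

The corresponding bound in~\cite[Theorem~4.7]{DMRR25} is $\log_qC\le\ell\cdot\big(\frac{\log q}{\rho(1-\ell/q-\rho)}\big)^{O(1)}$ for large enough $n$, so Theorem~\ref{thm:errors-intro} implies it. Taking $\ell=1$ recovers the $O_{\rho,q}(1/\eps)$ bound of~\cite{GHK11}.

\begin{remark}[comparison with the erasure statements of~\cite{DMRR25}]\label{rem:compare}
Theorem~\ref{thm:erasures-intro} differs in two places from the statements printed in the arXiv version of~\cite{DMRR25}. In both places the printed statement is false, as we check in Section~\ref{sec:limits}.

First, those statements allow $\ell=1$. Their proof does not cover this case, because a singleton does not mix. Second, their Theorem~3.5 displays the bound $\log_qC=O(((1-\alpha)\ell+1)\log q)$. We recover it when $\alpha$ is bounded away from $1$, but it fails as $\alpha\to1$. What their proof yields is
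\[
\log_qC=O\left(\left(\ell+\frac1{1-\alpha}\right)\frac{\log q}{1-\ell/q}\right),
\]
and Theorem~\ref{thm:erasures-intro} implies this for all $\alpha\in[0,1)$ and $2\le\ell<q$.
\end{remark}

\subsection{Technical Overview}

Let $T\subseteq\F_q^n$ be the set of words consistent with given input lists. The proof in~\cite{DMRR25} shows that $T$ is \emph{mixing}, meaning that a linear combination of two random elements rarely lands in a given translate of $T$. For erasures this uses a rearrangement theorem of Lev~\cite{Lev01} and an exact count for intervals. For errors it uses conditioning on weights, a convolution estimate, and binomial tail bounds. The increasing-chain lemma of~\cite{GHK11} then converts mixing into a bound on the list size.

That argument starts from an arbitrary basis of the list $\cC\cap T$. We choose the basis greedily: if $V$ is the span so far, the next vector $u$ comes from the coset of $V$, other than $V$ itself, that holds the most list elements. The number of list elements in the chosen coset grows by at most a factor of $q$ per step. So if the list is much larger than its dimension, the chosen coset is crowded for many consecutive steps.

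At each such step, $u$ lies in $T\cap(T-v)$ for many codewords $v\in V$. Call $v$ \emph{popular} if this intersection is not exponentially smaller than $T$. When $T$ has small \emph{additive energy} $\sum_v|T\cap(T-v)|^2$, popular vectors are rare, and the code contains only a constant number of them. Some available $v$ is therefore unpopular, and it confines $u$ to an exponentially small part of $T$. A constant number of these savings pays for the union bound over all input lists.

It remains to bound the energy, which in both models reduces to a single coordinate. For erasures, we use that the multiples of any nonzero element cover a prime field. For errors, we dominate $T$ by a product measure.

\subsection{Open Problems}

\begin{itemize}
\item Our constants are exponential in $\ell$, because of the union bound over input lists. Can they be made subexponential?
\item For fixed $q$, $\rho$ and $\ell\ge2$, what is the optimal coefficient of $1/\eps$ as $\eps\to0$?
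\end{itemize}

\section{Preliminaries}

Throughout, $q$ is a prime power, $\log$ has base $2$, and an $O(\cdot)$ without subscripts in a bound on $\log_qC$ hides a universal constant.

\subsection{The Random Code Model}

A \emph{random linear code with $m$ checks} is the kernel $\cC\subseteq\F_q^n$ of a uniformly random matrix $H\in\F_q^{m\times n}$. We allow $m>n$. A \emph{random linear code of rate $R$} is one with $m=\lceil(1-R)n\rceil$ checks. If $u_1,\dots,u_j$ are linearly independent, then $Hu_1,\dots,Hu_j$ are independent and uniform, so
\begin{equation}\label{eq:rlc}
\Pr[u_1,\dots,u_j\in\cC]=q^{-mj}.
\end{equation}

\subsection{List-Recovery Notions}

For $T_1,\dots,T_n\subseteq\F_q$, the \emph{list-recovery ball} $B_\rho(T_1\times\cdots\times T_n)$ is the set of $x\in\F_q^n$ such that $x_i\notin T_i$ for at most $\rho n$ indices $i$.

\begin{definition}[list-recovery]
A code $\cC\subseteq\F_q^n$ is \emph{$(\alpha,\ell,L)$-list-recoverable from erasures} if it has at most $L$ codewords in each rectangle $T_1\times\cdots\times T_n$ with at least $(1-\alpha)n$ sides of size at most $\ell$. It is \emph{$(\rho,\ell,L)$-list-recoverable from errors} if it has at most $L$ codewords in each ball $B_\rho(T_1\times\cdots\times T_n)$ with all $|T_i|\le\ell$.
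\end{definition}

\subsection{Greedy Bases}

The next lemma takes the place of increasing chains. Its growth condition is in the spirit of the Griesmer bound~\cite{Gri60}.

\begin{lemma}\label{lem:greedy}
Every $S\subseteq\F_q^n$ contains a basis $u_1,\dots,u_b$ of $\Sp(S)$ with the following property. Put $V_j=\Sp(u_1,\dots,u_j)$, with $V_0=\{0\}$, and $s_j=|S\cap(u_j+V_{j-1})|$. Then
\[
s_{j+1}\le q\,s_j\quad\text{for }1\le j<b,
\qquad\text{and}\qquad
|S|\le1+(q-1)\sum_{j=1}^bs_j.
\]
\end{lemma}

\begin{proof}
As long as $S\not\subseteq V_{j-1}$, choose $u_j\in S\setminus V_{j-1}$ to maximize $s_j$. Then every coset of $V_{j-1}$ other than $V_{j-1}$ itself holds at most $s_j$ elements of $S$. The set $u_{j+1}+V_j$ is a union of $q$ such cosets, which gives the first inequality. The set $V_j\setminus V_{j-1}$ is a union of $q-1$ such cosets, and summing over $j$ gives the second.
\end{proof}

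\subsection{Additive Energy}

The following notions are standard in additive combinatorics, as is the use of popular differences below (see~\cite{TV06}). For $T\subseteq\F_q^n$ and $v\in\F_q^n$, let
\[
r_T(v)=|\{x\in T:x+v\in T\}|
\qquad\text{and}\qquad
D_T(v)=|T|-r_T(v)=\tfrac12\,|T\,\triangle\,(T-v)|.
\]
Note that $\sum_vr_T(v)=|T|^2$. The triangle inequality for symmetric differences gives
\begin{equation}\label{eq:triangle}
|D_T(g+v)-D_T(g)|\le D_T(v)\qquad\text{for all }g,v.
\end{equation}

\begin{definition}[additive energy]
The \emph{additive energy} of $T\subseteq\F_q^n$ is
\[
\En(T)=\sum_{v\in\F_q^n}r_T(v)^2=\sum_{x,y\in T}r_T(x-y).
\]
\end{definition}

Directly from the definition, $\En(T)\le|T|^3$ and $\En(T_1\times\cdots\times T_n)=\prod_i\En(T_i)$.

\section{List-Recovery from Erasures over Prime Fields}

We first bound the energy of one side of a rectangle. We then show that small energy implies short lists.

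\subsection{Energy of Subsets of Prime Fields}

It is classical that a set of nearly maximal energy is close to a coset~\cite{Fou77}, and the sharp bound over prime fields follows from~\cite{Lev01}. A crude bound suffices here. Its proof uses only the subadditivity~\eqref{eq:triangle}, a device that goes back to Erd\H{o}s and Heilbronn~\cite{EH64}.

\begin{lemma}\label{lem:prime}
Let $q$ be prime, let $A\subseteq\F_q$ have size $\ell$ with $2\le\ell<q$, and put $\gamma=1-\ell/q$. Then $\En(A)\le(1-\gamma/24)\,\ell^3$.
\end{lemma}

\begin{proof}
Write $r=r_A$ and $D=D_A$. Let $t=\gamma\ell/8$ and $Q=\{v\in\F_q:D(v)\le t\}$. Since
\[
\ell^3-\En(A)=\sum_vr(v)D(v)\ge t\sum_{v\notin Q}r(v),
\]
it suffices to show that at least a third of the sum $\sum_vr(v)=\ell^2$ comes from outside $Q$. If $Q=\{0\}$, this holds because $r(0)=\ell\le\ell^2/2$.

Otherwise, take a nonzero $w\in Q$. As $q$ is prime, the sequence $0,w,2w,\dots$ visits all of $\F_q$. Along it, $D$ starts at $0$ and, by~\eqref{eq:triangle}, changes by at most $t$ per step. The average of $D$ over $\F_q$ is $\ell-\ell^2/q=8t$, so some $g$ satisfies $2t<D(g)\le3t$. For every $v\in Q$, \eqref{eq:triangle} now gives
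\[
t<D(g+v)\le4t\le\ell/2.
\]
Thus $g+v\notin Q$ and $r(g+v)\ge\ell/2\ge r(v)/2$. Summing over $v\in Q$, we get $\sum_{v\notin Q}r(v)\ge\frac12\sum_{v\in Q}r(v)$, as required.
\end{proof}

\subsection{List-Recovery from Erasures via Small Energy}

The next two statements hold over every finite field. We begin with a single set.

\begin{lemma}\label{lem:main}
Let $\delta,\eps>0$, and let $T\subseteq\F_q^n$ satisfy
\begin{equation}\label{eq:hyp}
|T|\le q^{hn}\qquad\text{and}\qquad\En(T)\le q^{3(h-\delta)n}.
\end{equation}
Let $d,k$ be positive integers, and let $\cC$ be a random linear code with $m\ge(h+\eps)n+k+1$ checks. Then
\[
\Pr\left[\,|\cC\cap T|>d\,q^{2k-1}\right]\le q^{-\eps dn}+2q^{-\delta kn}.
\]
\end{lemma}

\begin{proof}
Let $P=\{v:r_T(v)>q^{(h-\delta)n}\}$ be the set of popular vectors. Since $|P|\,q^{2(h-\delta)n}\le\En(T)$, we have $|P|\le q^{(h-\delta)n}$. In a sequence $u_1,u_2,\dots$ of elements of $T$, call $u_i$ \emph{paired} if $u_i+v\in T$ for some $v\in\Sp(u_1,\dots,u_{i-1})\setminus P$. Neither notion depends on $\cC$. We bound three events, each by~\eqref{eq:rlc} and a union bound.
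\begin{enumerate}
\item[(i)] \emph{$\cC$ contains $d$ linearly independent elements of $T$.} The probability is at most $(|T|q^{-m})^d\le q^{-\eps dn}$.

\item[(ii)] \emph{$\cC$ contains $k$ linearly independent elements of $P$.} The probability is at most $(|P|q^{-m})^k\le q^{-\delta kn}$.

\item[(iii)] \emph{For some $j\ge k$, $\cC$ contains linearly independent $u_1,\dots,u_j\in T$, the last $k$ of which are paired.} Given its predecessors, a paired term has at most $q^j\cdot q^{(h-\delta)n}$ possible values: choose $v$, and then one of $r_T(v)$ vectors. Any other term has at most $q^{hn}$ possible values. The probability is therefore at most
\[
\sum_{j\ge k}q^{hnj}\left(q^{j-\delta n}\right)^kq^{-mj}
=q^{-\delta kn}\sum_{j\ge k}q^{-(m-hn-k)j}
\le q^{-\delta kn}\sum_{j\ge1}q^{-j}\le q^{-\delta kn}.
\]
\end{enumerate}

Suppose none of these events occurs, and apply Lemma~\ref{lem:greedy} to $S=\cC\cap T$. Then $b<d$ by~(i), and $|\cC\cap P|\le q^{k-1}$ by~(ii). There are $s_i$ vectors $v\in V_{i-1}$ with $u_i+v\in T$, and all of them are codewords. So if $s_i>q^{k-1}$, one of them lies outside $P$, and $u_i$ is paired.

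Assume that $s_j>q^{2k-2}$ for some $j$. Then $j\ge k$, because $s_j\le q^{j-1}$. The inequalities $s_{i+1}\le qs_i$ show that $s_{j-k+1},\dots,s_j$ all exceed $q^{k-1}$. Hence $u_{j-k+1},\dots,u_j$ are all paired, which is event~(iii). It follows that every $s_j$ is at most $q^{2k-2}$, and so
\[
|S|\le1+(q-1)(d-1)q^{2k-2}\le d\,q^{2k-1}.\qedhere
\]
\end{proof}

\begin{theorem}[small energy implies short lists]\label{thm:general}
Let $a\ge0$ and $\delta,\eps\in(0,1]$. Let $\cT$ be a family of at most $q^{an}$ subsets of $\F_q^n$, closed under translation, each satisfying~\eqref{eq:hyp}. Let $\cC$ be a random linear code of rate at most $1-h-\eps$. Then, with probability at least $1-q^{-n}$,
\[
|\cC\cap T|\le q^{4(a+4)/\delta}\cdot\frac1\eps\qquad\text{for all }T\in\cT.
\]
\end{theorem}

\begin{proof}
Put $d=\lceil(a+3)/\eps\rceil$ and $k=\lceil(a+3)/\delta\rceil$. Let $\cC'\subseteq\cC$ be obtained by adding $k+1$ further random checks. By Lemma~\ref{lem:main}, we have $|\cC'\cap T|\le dq^{2k-1}$ for all $T\in\cT$, except with probability at most $q^{an}\cdot3q^{-(a+3)n}\le q^{-n}$.

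The code $\cC$ is a union of at most $q^{k+1}$ cosets $y+\cC'$, and $|(y+\cC')\cap T|=|\cC'\cap(T-y)|$. Hence $|\cC\cap T|\le dq^{3k}$ for all $T\in\cT$. Finally, $k\le(a+4)/\delta$ and $\eps d\le a+4\le q^{(a+4)/\delta}$.
\end{proof}

\begin{theorem}[list-recovery from erasures]\label{thm:erasures}
Let $n\ge1$, let $q$ be prime, and let $2\le\ell<q$, $\alpha\in[0,1)$, and $\eps\in(0,1)$. With probability at least $1-q^{-n}$, a random linear code in $\F_q^n$ of rate at most $(1-\alpha)(1-\log_q\ell)-\eps$ is $(\alpha,\ell,C/\eps)$-list-recoverable from erasures, where
\[
\log_qC=288\left(2\ell+\frac{5}{(1-\alpha)(1-\ell/q)}\right)\ln q.
\]
\end{theorem}

\begin{proof}
We may assume that $\alpha n$ is an integer. Indeed, replacing $\alpha$ by $\lfloor\alpha n\rfloor/n$ keeps the same rectangles, relaxes the condition on the rate, and does not increase $C$.

After enlarging sides, it suffices to consider the family $\cT$ of rectangles with $\alpha n$ sides equal to $\F_q$ and all other sides of size exactly $\ell$. This family is closed under translation. With $\gamma=1-\ell/q$, we have $\binom q\ell\le q^{\min(\ell,q-\ell)}\le q^{2\gamma\ell}$. Thus
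\[
|\cT|\le2^n\binom q\ell^{(1-\alpha)n}\le q^{an}\qquad\text{for }a=1+2(1-\alpha)\gamma\ell.
\]
Each $T\in\cT$ has size $q^{hn}$, where $h=\alpha+(1-\alpha)\log_q\ell$. By Lemma~\ref{lem:prime},
\[
\En(T)\le|T|^3e^{-(1-\alpha)\gamma n/24}=q^{3(h-\delta)n}\qquad\text{for }\delta=\frac{(1-\alpha)\gamma}{72\ln q}.
\]
Now apply Theorem~\ref{thm:general}.
\end{proof}

\subsection{Necessity of the Restrictions}\label{sec:limits}

This subsection justifies Remark~\ref{rem:compare} and is not used elsewhere.

\begin{proposition}\label{prop:limits}
Fix $q$, $1\le\ell<q$, $\alpha\in(0,1)$, and $0<\eps<R^*_{\mathrm{erasures}}$, and put $\beta=(1-\alpha)\log_q\ell+\eps$. Suppose that, for infinitely many $n$, a random linear code of rate $R^*_{\mathrm{erasures}}-\eps$ is $(\alpha,\ell,L)$-list-recoverable from erasures with probability at least $1-q^{-n}$. Then $L\ge q^{1/\beta-1}$.
\end{proposition}

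\begin{proof}
Let $d=\lceil1/\beta\rceil-1$, so that $d\beta<1$. Take $n$ large and let $e=\lfloor\alpha n\rfloor$. The matrix $H$ has $m=\lceil(\alpha+\beta)n\rceil$ rows. Expose its first $e-d$ columns, and fix a subspace of dimension $e-d$ containing them. The next $d$ columns all fall in this subspace with probability
\[
q^{-d(m-e+d)}\ge q^{-d(\beta n+d+2)}>q^{-n}.
\]
In that case the first $e$ columns have rank at most $e-d$. The rectangle $\F_q^e\times\{0\}^{n-e}$ then contains at least $q^d$ codewords.
\end{proof}

For $\ell=1$ this gives $L\ge q^{1/\eps-1}$, so no bound of the form $C/\eps$ is possible. In fact, an exponential lower bound holds with probability $1-o(1)$ in this case~\cite{GN14}. For $q=3$, $\ell=2$, and $\eps=(1-\alpha)/4$, the proposition gives $L\ge3^{1/(1-\alpha)-1}$. The bound $\log_qC=O(((1-\alpha)\ell+1)\log q)$ would instead give $L=O(1/(1-\alpha))$, so it cannot hold uniformly in $\alpha$.

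\section{List-Recovery from Errors over Arbitrary Fields}

In view of Theorem~\ref{thm:general}, only an energy estimate remains.

\subsection{Energy of List-Recovery Balls}

We compare the ball with the same kind of product measure as~\cite{GHK11,DMRR25}, but pointwise. Taking square roots in~\eqref{eq:bhatt} is the familiar Bhattacharyya bound from channel coding.

\begin{lemma}\label{lem:ball}
Let $1\le\ell<q$ and $\rho\in(0,1-\ell/q)$, and put $h=h_{q,\ell}(\rho)$ and $\sigma=1-\ell/q-\rho$. Let $B=B_\rho(T_1\times\cdots\times T_n)$, where every $T_i\subseteq\F_q$ has size $\ell$. Then
\[
|B|\le q^{hn}\qquad\text{and}\qquad\En(B)\le q^{3hn}\left(1-\rho\sigma^2/4\right)^n.
\]
\end{lemma}

\begin{proof}
Let $\mu_i$ be the distribution on $\F_q$ with mass $\frac{1-\rho}\ell$ at each point of $T_i$ and mass $\frac\rho{q-\ell}$ at each other point. Let $\mu=\mu_1\times\cdots\times\mu_n$. Since
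\begin{equation}\label{eq:order}
\frac{1-\rho}\ell>\frac1q>\frac\rho{q-\ell},
\end{equation}
every $x\in B$ satisfies $\mu(x)\ge\big(\frac{1-\rho}\ell\big)^{(1-\rho)n}\big(\frac\rho{q-\ell}\big)^{\rho n}=q^{-hn}$. This gives $|B|\le q^{hn}$. It also gives
\begin{equation}\label{eq:bhatt}
r_B(v)\le q^{hn}\sum_{z\in\F_q^n}\sqrt{\mu(z)\mu(z+v)}
\end{equation}
for every $v$. Therefore, with $X,Y$ denoting independent samples,
\[
\En(B)\le q^{2hn}\sum_{x,y\in\F_q^n}\mu(x)\mu(y)\,r_B(x-y)
\le q^{3hn}\prod_{i=1}^n\ \mathop{\E}_{X,Y\sim\mu_i}\ \sum_{z\in\F_q}\sqrt{\mu_i(z)\mu_i(z+X-Y)}.
\]

We bound the $i$-th factor. Let $\Delta=\sqrt{\frac{1-\rho}\ell}-\sqrt{\frac\rho{q-\ell}}$ be the gap between the two values of $\sqrt{\mu_i}$. For $v\in\F_q$,
\[
\sum_z\sqrt{\mu_i(z)\mu_i(z+v)}=1-\frac12\sum_z\left(\sqrt{\mu_i(z)}-\sqrt{\mu_i(z+v)}\right)^2=1-\Delta^2D_{T_i}(v).
\]
By~\eqref{eq:order}, no set of size $\ell$ has $\mu_i$-mass above $1-\rho$. So for any fixed $z$ and $Y$, we have $z+X-Y\notin T_i$ with probability at least $\rho$. Summing over $z\in T_i$ gives $\E[D_{T_i}(X-Y)]\ge\rho\ell$, and the $i$-th factor is at most $1-\rho\ell\Delta^2$. Finally, by~\eqref{eq:order} again,
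\[
\sqrt\ell\,\Delta\ge\sqrt{1-\rho}-\sqrt{\ell/q}=\frac{\sigma}{\sqrt{1-\rho}+\sqrt{\ell/q}}\ge\frac\sigma2.\qedhere
\]
\end{proof}

\subsection{List-Recovery from Errors via Small Energy}

\begin{theorem}[list-recovery from errors]\label{thm:errors}
Let $n\ge1$, let $q$ be a prime power, and let $1\le\ell<q$, $\rho\in(0,1-\ell/q)$, and $\eps\in(0,1)$. With probability at least $1-q^{-n}$, a random linear code in $\F_q^n$ of rate at most $1-h_{q,\ell}(\rho)-\eps$ is $(\rho,\ell,C/\eps)$-list-recoverable from errors, where
\[
\log_qC=\frac{48(\ell+4)\ln q}{\rho\,(1-\ell/q-\rho)^2}.
\]
\end{theorem}

\begin{proof}
After enlarging the input lists, it suffices to consider balls with all $|T_i|=\ell$. There are at most $q^{\ell n}$ of these, and they form a family closed under translation. By Lemma~\ref{lem:ball} and the inequality $1-x\le e^{-x}$, each satisfies~\eqref{eq:hyp} with
\[
h=h_{q,\ell}(\rho)\qquad\text{and}\qquad\delta=\frac{\rho\,(1-\ell/q-\rho)^2}{12\ln q}.
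\]
Apply Theorem~\ref{thm:general} with $a=\ell$.
\end{proof}

\begin{thebibliography}{DMRR25}

\bibitem[BCDZ25]{BCDZ25}
Joshua Brakensiek, Yeyuan Chen, Manik Dhar, and Zihan Zhang.
\newblock Combinatorial bounds for list recovery via discrete Brascamp--Lieb inequalities, 2025.
\newblock arXiv:2510.13775.

\bibitem[DLM$^+$26]{DLM26}
Dean Doron, Tal Leonov, Jonathan Mosheiff, Henrique Navas, Nicolas Resch, and Jo\~ao Ribeiro.
\newblock Discrepancy for random linear codes, 2026.
\newblock arXiv:2606.24471.

\bibitem[DMRR25]{DMRR25}
Dean Doron, Jonathan Mosheiff, Nicolas Resch, and Jo\~ao Ribeiro.
\newblock List-recovery of random linear codes over small fields.
\newblock {\em IEEE Transactions on Information Theory}, 71(12):9548--9562, 2025.
\newblock Statements and numbering are quoted from arXiv:2505.05935.

\bibitem[EH64]{EH64}
Paul Erd\H{o}s and Hans Heilbronn.
\newblock On the addition of residue classes mod $p$.
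\newblock {\em Acta Arithmetica}, 9:149--159, 1964.

\bibitem[Fou77]{Fou77}
John J.~F. Fournier.
\newblock Sharpness in Young's inequality for convolution.
\newblock {\em Pacific Journal of Mathematics}, 72(2):383--397, 1977.

\bibitem[GHK11]{GHK11}
Venkatesan Guruswami, Johan H{\aa}stad, and Swastik Kopparty.
\newblock On the list-decodability of random linear codes.
\newblock {\em IEEE Transactions on Information Theory}, 57(2):718--725, 2011.

\bibitem[GLM$^+$22]{GLM22}
Venkatesan Guruswami, Ray Li, Jonathan Mosheiff, Nicolas Resch, Shashwat Silas, and Mary Wootters.
\newblock Bounds for list-decoding and list-recovery of random linear codes.
\newblock {\em IEEE Transactions on Information Theory}, 68(2):923--939, 2022.

\bibitem[GLS26]{GLS26}
Venkatesan Guruswami, Shilun Li, and Mihir Singhal.
\newblock Average-radius list-decodability of random linear codes, 2026.
\newblock arXiv:2608.22663.

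\bibitem[GN14]{GN14}
Venkatesan Guruswami and Srivatsan Narayanan.
\newblock Combinatorial limitations of average-radius list-decoding.
\newblock {\em IEEE Transactions on Information Theory}, 60(10):5827--5842, 2014.
\newblock See Theorem~22, part~2, of arXiv:1202.6086.

\bibitem[Gri60]{Gri60}
James~H. Griesmer.
\newblock A bound for error-correcting codes.
\newblock {\em IBM Journal of Research and Development}, 4(5):532--542, 1960.

\bibitem[KM26]{KM26}
Vinayak~M. Kumar and Geoffrey Mon.
\newblock List decoding, linear hashing, and Furstenberg over $\F_q$, 2026.
\newblock arXiv:2609.17020.

\bibitem[Lev01]{Lev01}
Vsevolod~F. Lev.
\newblock Linear equations over $\F_p$ and moments of exponential sums.
\newblock {\em Duke Mathematical Journal}, 107(2):239--263, 2001.

\bibitem[LS25]{LS25}
Ray Li and Nikhil Shagrithaya.
\newblock Near-optimal list-recovery of linear code families, 2025.
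\newblock arXiv:2502.13877.

\bibitem[Sil26]{Sil26}
Shashwat Silas.
\newblock The list size of random linear and LDPC codes at capacity, 2026.
\newblock arXiv:2609.06570.

\bibitem[TV06]{TV06}
Terence Tao and Van~H. Vu.
\newblock {\em Additive Combinatorics}.
\newblock Cambridge University Press, 2006.

\bibitem[YZ26]{YZ26}
Chen Yuan and Ruiqi Zhu.
\newblock List size bounds for random linear codes: List decoding and average radius list decoding, 2026.
\newblock arXiv:2609.01070.

\bibitem[ZP81]{ZP81}
Victor~V. Zyablov and Mark~S. Pinsker.
\newblock List concatenated decoding.
\newblock {\em Problemy Peredachi Informatsii}, 17(4):29--33, 1981.

\end{thebibliography}

\end{document}
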